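# Generalized Conjugate-Gradient Acceleration: Exact Conditions for Almost-Everywhere Termination, and Near Minimization for Positive Real Auxiliary Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Young and Jea proved that ORTHODIR solves a real nonsingular system $Au=b$ in finitely many steps if the auxiliary matrix $Z$ makes $ZA$ positive real, and that ORTHOMIN and ORTHORES do so if $Z$ is positive real too. We give necessary and sufficient conditions for these conclusions to hold for almost every initial vector. Under a rank condition, "positive real" can be replaced by "not skew-symmetric." The rank condition is automatic if $Z$ is positive real, or if $Z$ is nonsingular and $A$ is nonderogatory. We also show that if $Z$ is positive real with numerical range in a sector of half-angle $\alpha$, then, for every nonsingular $A$, the best of the first $n+1$ residuals is minimal in the norm defined by $Z$ up to a factor $\frac73\sec\alpha\,(n+1)^{1/2+\alpha/\pi}$. This factor is sharp up to an absolute constant. All results concern the untruncated procedures in exact arithmetic.

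## 1. INTRODUCTION

Let $A$ be a real nonsingular matrix of order $N$, and consider the system

$$Au=b. \tag{1.1}$$

A nonsingular splitting matrix $Q$ gives rise to the basic iterative method

$$u^{(n+1)}=u^{(n)}+Q^{-1}(b-Au^{(n)}). \tag{1.2}$$

Young and Jea [14] accelerated (1.2) by imposing a Galerkin condition that involves an auxiliary matrix $Z$. They called the result the idealized generalized conjugate-gradient (IGCG) procedure. Until Sec. 7 we take $Q=I$.

A real matrix is *positive real* (PR) if its symmetric part is symmetric positive definite (SPD). The main result of [14, Secs. 2–5] is as follows. If $ZA$ is PR, then the IGCG iterates are uniquely determined, reach the solution in at most $N$ steps, and are computed by the recurrence ORTHODIR. If $Z$ is also PR, then ORTHOMIN and ORTHORES compute the same iterates. If $ZA$ is SPD, the iterates minimize a norm of the error.

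Later work determined when these recurrences can be shortened; see Faber and Manteuffel [6] and Joubert and Young [12]. Less is known about dispensing with positive realness. For a given initial vector, breakdown is governed by a sequence of determinants (see, e.g., [11]), but this does not tell us whether any initial vector avoids it. The closest earlier result known to us concerns the Lanczos method, which is the IGCG procedure for a special pair of symmetric matrices $Z$ and $ZA$ [9]. When its two starting vectors vary independently, its breakdown is confined to a null set; see Joubert [10]. In computer algebra, Kaltofen and Saunders [13] showed that multiplication on the two sides by independent generic triangular Toeplitz matrices makes the leading minors of a matrix nonzero up to its rank. In our problem $Z$ is arbitrary and the same real vector occurs on both sides, so the determinants can vanish identically through cancellation.

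Our first aim is to show that, apart from a deficiency of rank, skew symmetry is the only source of such cancellation. After recalling the three procedures in Sec. 2, we prove this in Sec. 3. In Sec. 4 we deduce necessary and sufficient conditions for each procedure to succeed for almost every initial vector. For example, let $A$ have distinct eigenvalues and let $Z$ be nonsingular. Then ORTHODIR succeeds almost everywhere unless $ZA$ is skew-symmetric, and the other two forms do so unless $Z$ or $ZA$ is skew-symmetric.

Our second aim is to replace the minimization property, which is lost when $ZA$ is not SPD. For $Z=I$, the Galerkin and minimal residual norms are linked by an identity; see Brown [2] and Cullum and Greenbaum [4]. Chen and Meurant [3] deduced that the best of the first $n+1$ Galerkin residuals is within a factor $\sqrt{n+1}$ of the minimum. Higgins, Reed, and Szyld [8] recently proved the same sharp bound for Widlund's method and observed that it holds in any inner product, that is, for any SPD matrix $Z$. The residuals for a nonsymmetric $Z$ can be made orthogonal by changing the inner product, as in Eiermann and Ernst [5], but the resulting norm depends on the iteration itself.

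In Sec. 5 we treat every PR matrix $Z$ in the fixed norm $(Zx,x)^{1/2}$, with no hypothesis on $ZA$ or on the initial vector. The exponent $1/2$ becomes $1/2+\alpha/\pi$, where $\alpha$ is the half-angle of a sector containing the numerical range of $Z$. Sec. 6 shows that the bound has the correct order in $n$ and $\alpha$ simultaneously. Applications to (1.2) are given in Sec. 7. We do not treat truncation or rounding errors.

## 2. THE IDEALIZED PROCEDURE AND ITS THREE FORMS

Write $(x,y)=y^Tx$, $\bar u=A^{-1}b$, and $r^{(n)}=b-Au^{(n)}$, and assume $r^{(0)}\ne0$. Let

$$K_n(v)=\operatorname{Sp}\{v,Av,\ldots,A^{n-1}v\},\qquad K_n=K_n(r^{(0)}),$$

and let $t+1$ be the largest dimension attained by the $K_n$. The IGCG iterates are defined by

$$u^{(n)}-u^{(0)}\in K_n,\qquad (Zr^{(n)},y)=0\quad\text{for all }y\in K_n. \tag{2.1}$$

For a real matrix $H$, put

$$D_n(H,v)=\det\big[(HA^jv,A^iv)\big]_{i,j=0}^{n-1}. \tag{2.2}$$

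For $1\le n\le t+1$, problem (2.1) has exactly one solution if and only if $D_n(ZA,r^{(0)})\neq0$. The residuals of the vectors in $u^{(0)}+K_n$ are the vectors $p(A)r^{(0)}$ with $\deg p\le n$ and $p(0)=1$, so they are nonzero for $n\le t$. Since $AK_{t+1}=K_{t+1}$, the vector $\bar u$ solves (2.1) for $n=t+1$.

Vectors $x^{(0)},x^{(1)},\ldots$ are *$H$-semiorthogonal* if $(Hx^{(j)},x^{(i)})=0$ for $i<j$. ORTHODIR is given by $q^{(0)}=r^{(0)}$ and

$$
\begin{gathered}
q^{(n)}=Aq^{(n-1)}+\sum_{i<n}\beta_{n,i}q^{(i)}\quad(n\ge1),\\
u^{(n+1)}=u^{(n)}+\lambda_nq^{(n)},\qquad
\lambda_n=\frac{(Zr^{(n)},q^{(n)})}{(ZAq^{(n)},q^{(n)})}.
\end{gathered} \tag{2.3}
$$

The $\beta_{n,i}$ make the $q^{(n)}$ $ZA$-semiorthogonal. They are found by forward substitution, with divisors $(ZAq^{(i)},q^{(i)})$. ORTHOMIN is obtained by replacing $Aq^{(n-1)}$ with $r^{(n)}$.

ORTHORES is given by

$$u^{(n+1)}=\frac1{\sigma_n}\Big(r^{(n)}+\sum_{i\le n}\sigma_{n,i}u^{(i)}\Big),\qquad \sigma_n=\sum_{i\le n}\sigma_{n,i}, \tag{2.4}$$

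where the $\sigma_{n,i}$ are found by forward substitution, with divisors $(Zr^{(i)},r^{(i)})$, from

$$\Big(Z\Big(Ar^{(n)}-\sum_{i\le n}\sigma_{n,i}r^{(i)}\Big),r^{(j)}\Big)=0,\qquad j\le n. \tag{2.5}$$

This is [14, (5.3)] after cancellation of a removable division by $\sigma_{n,n}$. By ORTHORES we always mean this form.

We say that a procedure *succeeds* for $u^{(0)}$ if no divisor vanishes in the computation of $u^{(1)},\ldots,u^{(t+1)}$. The following criterion is of a standard kind. We include a proof because we need both directions for arbitrary $Z$.

**LEMMA 2.1.** *ORTHODIR succeeds if and only if*

$$D_n(ZA,r^{(0)})\neq0,\qquad n=1,\ldots,t+1. \tag{2.6}$$

*Each of ORTHOMIN and ORTHORES succeeds if and only if (2.6) holds and*

$$D_n(Z,r^{(0)})\ne0,\qquad n=1,\ldots,t+1. \tag{2.7}$$

*A procedure that succeeds produces the unique solutions of (2.1), and $u^{(t+1)}=\bar u$.*

*Proof.* Call a sequence *graded* if $x^{(j)}\in K_{j+1}\setminus K_j$ for each $j$. Triangularity of the Gram matrix gives two facts about an $H$-semiorthogonal sequence with $x^{(j)}\in K_{j+1}$. If all $(Hx^{(j)},x^{(j)})$ are nonzero, the sequence is independent and hence graded. If it is graded, then $D_n(H,r^{(0)})$ is a nonzero multiple of $\prod_{j<n}(Hx^{(j)},x^{(j)})$.

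In ORTHODIR and ORTHOMIN, induction gives $q^{(n)}\in K_{n+1}$ and $(Zr^{(n)},q^{(i)})=0$ for $i<n$. The directions of ORTHODIR with $n\le t$ are graded as long as they are defined. This proves the assertions about ORTHODIR.

Suppose that ORTHOMIN succeeds. Its directions are graded, so (2.6) and (2.1) hold. The residuals $r^{(0)},\ldots,r^{(t)}$ are then graded and $Z$-semiorthogonal, and $r^{(t+1)}=0$. Hence no $\lambda_n$ vanishes, and $(Zr^{(n)},r^{(n)})=(Zr^{(n)},q^{(n)})\ne0$ for $n\le t$. This gives (2.7).

Suppose that ORTHORES succeeds. By (2.4) and (2.5), $u^{(n)}-u^{(0)}\in K_n$ and the residuals are $Z$-semiorthogonal. Thus $r^{(0)},\ldots,r^{(t)}$ are graded, and (2.7) and (2.1) hold. The vectors $r^{(j)}-r^{(j+1)}$, $j<n$, lie in $AK_n$. The matrix $[(Z(r^{(j)}-r^{(j+1)}),r^{(i)})]_{i,j<n}$ is triangular with nonzero diagonal, which gives (2.6).

Conversely, assume (2.6) and (2.7). For $n\le t$ the residual defined by (2.1) is nonzero, so by (2.7) it is not in $K_n$. These residuals are therefore graded, and $(Zr^{(n)},r^{(n)})\neq0$. By induction, ORTHOMIN has graded directions and nonzero divisors, and it produces the solutions of (2.1).

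Finally, suppose that ORTHORES has produced these solutions up to $u^{(n)}$, where $n\le t$. The vector $x=r^{(n)}+\sum_i\sigma_{n,i}(u^{(i)}-u^{(0)})$ is a nonzero element of $K_{n+1}$, and

$$Ax=Ar^{(n)}-\sum_i\sigma_{n,i}r^{(i)}+\sigma_nr^{(0)}.$$

If $\sigma_n=0$, then $ZAx$ is orthogonal to $K_{n+1}$, contrary to (2.6). Hence the next step is defined, and it satisfies (2.1) by (2.5). ∎

## 3. THE KRYLOV DETERMINANTS

We now determine when the polynomial $v\mapsto D_n(H,v)$ vanishes identically. We begin with a single cyclic space over the complex numbers. Let $\chi$ be a monic polynomial of degree $d$, and let $V=\mathbb C[z]/(\chi)$. Forms on $V$ are multilinear, without complex conjugation.

**LEMMA 3.1.** *If $\omega$ is an alternating $n$-linear form on $V$ and $\omega(v,zv,\ldots,z^{n-1}v)=0$ for all $v\in V$, then $\omega=0$.*

*Proof.* Define a linear functional on $\mathbb C[z_1,\ldots,z_n]$ by $\Omega(f_1(z_1)\cdots f_n(z_n))=\omega(f_1,\ldots,f_n)$. Then

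$$\Omega(\det[f_i(z_j)])=n!\,\omega(f_1,\ldots,f_n).$$

By hypothesis, $\Omega$ annihilates $\Delta\,v(z_1)\cdots v(z_n)$ for every polynomial $v$, where $\Delta$ is the Vandermonde determinant. By polarization, the products $v(z_1)\cdots v(z_n)$ span the symmetric polynomials. Every alternating polynomial is $\Delta$ times a symmetric one. Hence $\Omega$ annihilates all the determinants $\det[f_i(z_j)]$. ∎

**THEOREM 3.2.** *Let $h$ be a bilinear form on $V$, and let $1\le n\le\operatorname{rank}h$. Then*

$$\det\big[h(z^jv,z^iv)\big]_{i,j=0}^{n-1} \tag{3.1}$$

*vanishes for all $v\in V$ if and only if $h$ is alternating and $n$ is odd.*

The idea is that each zero $v$ of (3.1) yields a vector $x$ with $h(x,x)=0$, and that $v$ can essentially be recovered from $x$ by factoring a polynomial. If every $v$ is a zero, there are too many such $x$.

*Proof.* Suppose first that $h$ is alternating. For odd $n$, (3.1) vanishes. For even $n\le\operatorname{rank}h$, the Pfaffian of $[h(x_j,x_i)]$ is a nonzero alternating $n$-linear form in the vectors $x_i$. By Lemma 3.1, (3.1) is then not identically zero.

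Now suppose that $h$ is not alternating and that (3.1) vanishes identically. We derive a contradiction in three steps. Topological terms refer to the Zariski topology.

*Step 1: a family of solutions.* For $x\in V$, let $[x]$ be the coefficient of $z^{d-1}$ in the representative of $x$ of degree less than $d$. If this representative has degree $m\geq0$, then $[xz^{d-1-m}]\ne0$. The pairing $[xy]$ is therefore nondegenerate, and

$$h(x,y)=[L(x)\,y]$$

for a linear map $L:V\to V$ with the same rank as $h$.

Choose linear forms $\ell_1,\ldots,\ell_n$ such that the $\ell_i\circ L$ are independent, and apply Lemma 3.1 to $\det[\ell_i(L(x_j))]$. It follows that, on a dense open set, $v$ is a unit of $V$ and $L(v),\ldots,L(z^{n-1}v)$ are independent.

For such $v$, there is a nonzero polynomial $p$ of degree less than $n$ with $h(pv,z^iv)=0$ for $0\le i<n$. Let $q$ be the reduced representative of $vL(pv)$. Then $q\neq0$, and $[qz^i]=0$ for $i<n$. Thus

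$$L(pv)=qv^{-1},\qquad p,q\neq0,\qquad \deg p\le n-1,\qquad\deg q\le d-n-1. \tag{3.2}$$

There are finitely many possibilities for the monic polynomials

$$f=\gcd(p,\chi),\qquad g=\gcd(q,\chi). \tag{3.3}$$

Fix a pair $(f,g)$ that occurs for a dense set of $v$. Let $\Sigma$ be the constructible set of all triples $(v,p,q)$, with $v$ a unit, that satisfy (3.2) and (3.3). Since $p$ and $q$ may be multiplied by a common nonzero scalar,

$$\dim\Sigma\ge d+1. \tag{3.4}$$

*Step 2: recovery of the triple.* Consider the map

$$\Phi:\Sigma\to fV,\qquad \Phi(v,p,q)=pv.$$

Fix $x$ in its image, and put $y=L(x)$. For any triple in the fiber over $x$, write $p=fp_1$ and $q=gq_1$. The polynomial representatives of $x$ and $y$ are divisible by $f$ and $g$, respectively, and

$$x/f\equiv p_1v\pmod{\chi/f},\qquad y/g\equiv q_1v^{-1}\pmod{\chi/g}. \tag{3.5}$$

Multiplying these congruences determines $p_1q_1$ modulo $\chi/\operatorname{lcm}(f,g)$. But

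$$\deg(p_1q_1)\le d-2-\deg f-\deg g<d-\deg\operatorname{lcm}(f,g).$$

Hence $x$ determines the nonzero polynomial $p_1q_1$ itself. The pair $(p_1,q_1)$ is therefore confined to finitely many curves of the form $(cp_1,c^{-1}q_1)$, $c\ne0$.

By (3.3), $p_1$ is prime to $\chi/f$ and $q_1$ is prime to $\chi/g$. Once $(p_1,q_1)$ is given, (3.5) determines $v$ modulo both $\chi/f$ and $\chi/g$. It thus determines $v$ modulo $\chi/k$, where $k=\gcd(f,g)$. Every fiber of $\Phi$ consequently has dimension at most $1+\deg k$. By (3.4) and the theorem on the dimension of fibers,

$$d-\deg k\le\dim\Phi(\Sigma)\le\dim fV=d-\deg f.$$

Since $k$ divides $f$, equality holds throughout. Thus $f$ divides $g$, and $\Phi(\Sigma)$ is dense in $fV$. By (3.2) and linearity, $L(fV)\subseteq gV\subseteq fV$.

*Step 3: the contradiction.* Let $V'=\mathbb C[z]/(\chi/f)$, of dimension $d'=d-\deg f$, and let $[\,\cdot\,]'$ be its top-coefficient functional. Multiplication by $f$ identifies $V'$ with $fV$, so $L$ induces a linear map $L'$ on $V'$. Put $h'(x,y)=[L'(x)y]'$.

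By Step 2, the elements $x=(p/f)v$ with $(v,p,q)\in\Sigma$ are dense in $V'$. For these elements,

$$xL'(x)=pq/f^2,\qquad \deg(pq/f^2)\le d'-2-\deg f. \tag{3.6}$$

Hence $h'(x,x)=0$ on a dense set, and $h'$ is alternating. If $f=1$, then $h'=h$, contrary to our assumption.

If $\deg f\geq1$, then (3.6) also gives $h'(x,zx)=0$ on a dense set, and therefore everywhere. Lemma 3.1, applied to $V'$ with $n=2$, shows that $h'=0$. Thus $L$ vanishes on $fV$, which contradicts $q\neq0$ in (3.2). ∎

We return to real matrices. From now on $\chi$ is the minimal polynomial of $A$ and $d$ is its degree. Define

$$\rho(H)=\max_{v\in\mathbb R^N}\operatorname{rank}\big[(HA^jv,A^iv)\big]_{i,j=0}^{d-1}. \tag{3.7}$$

This is the largest rank of the form $(Hx,y)$ on a cyclic invariant subspace of $A$.

**COROLLARY 3.3.** *Let $H$ be any real matrix of order $N$, and let $1\le n\le d$. The polynomial $D_n(H,\cdot)$ is identically zero if and only if either $n>\rho(H)$, or $H$ is skew-symmetric and $n$ is odd.*

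*Proof.* In the two stated cases the determinant clearly vanishes. Otherwise, choose a real $v$ such that $\dim K_d(v)=d$, the maximum in (3.7) is attained, and, if $H$ is not skew-symmetric, $(Hv,v)\ne0$. This is possible because each requirement holds outside a proper algebraic set.

The map $p\mapsto p(A)v$ identifies $V$ with the complexification of $K_d(v)$. By Theorem 3.2, $D_n(H,\cdot)$ is nonzero at some complex vector. It is therefore a nonzero polynomial. ∎

## 4. CHOICE OF THE AUXILIARY MATRIX

Since $A$ maps each $K_d(v)$ onto itself, $\rho(ZA)=\rho(Z)$. We call $Z$ *admissible* if $\rho(Z)=d$, that is, if $(Zx,y)$ is nondegenerate on at least one Krylov space of dimension $d$.

**THEOREM 4.1.** *Let $A$ be real and nonsingular, and let $Z$ and $b$ be real and otherwise arbitrary.*

(a) *For $1\le n\le d$, problem (2.1) has exactly one solution for almost every $u^{(0)}$ if and only if $n\le\rho(Z)$ and either $n$ is even or $ZA$ is not skew-symmetric.*

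(b) *ORTHODIR succeeds for almost every $u^{(0)}$ if and only if $Z$ is admissible and $ZA$ is not skew-symmetric.*

(c) *Each of ORTHOMIN and ORTHORES succeeds for almost every $u^{(0)}$ if and only if $Z$ is admissible and neither $Z$ nor $ZA$ is skew-symmetric.*

*When the condition in (b) or (c) holds, then for $u^{(0)}$ outside a proper algebraic set the procedures concerned produce the IGCG iterates, and $u^{(d)}=\bar u$. When it does not hold, they fail for almost every $u^{(0)}$.*

*Proof.* The map $u^{(0)}\mapsto r^{(0)}$ is an affine bijection, and $t+1=d$ outside a proper algebraic set. A nonzero real polynomial vanishes only on a null set. All the assertions now follow from Sec. 2 and Corollary 3.3, applied with $H=ZA$ and $H=Z$. ∎

Thus, for almost every initial vector, the Galerkin condition determines all the iterates as soon as it determines the first and the last.

**COROLLARY 4.2.** *The matrix $Z$ is admissible in each of the following cases:*

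1. *$Z$ or $ZA$ is PR;*
2. *$Z$ is nonsingular and $A$ is nonderogatory, that is, $d=N$;*
3. *$Z$ is nonsingular, and $Z$ and $ZA$ are symmetric.*

*In these cases, skew symmetry is the only obstruction in Theorem 4.1.*

*Proof.* A PR form is nondegenerate on every subspace, which proves case 1. In case 2, $K_d(v)=\mathbb R^N$ for some $v$.

In case 3, $Z(\chi/\phi)(A)$ is a nonzero symmetric matrix for each real irreducible factor $\phi$ of $\chi$. Choose $v$ so that none of the corresponding quadratic forms vanishes at $v$. The real polynomials $p$ such that

$$(Zp(A)v,q(A)v)=(Z(pq)(A)v,v)=0\quad\text{for all polynomials }q$$

form an ideal containing $\chi$ but no $\chi/\phi$. This ideal is generated by $\chi$, so $D_d(Z,v)\neq0$. ∎

Case 3 contains the known result for the Lanczos method, in which $A$ is replaced by $\operatorname{diag}(A,A^T)$ and $Z$ interchanges the two blocks [9, 10].

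Admissibility does not follow from nonsingularity alone. Let

$$A=\operatorname{diag}(1,1,2,3),\qquad Z=\begin{pmatrix}0&I_2\\I_2&0\end{pmatrix}.$$

Every three-dimensional Krylov space contains the last two coordinate vectors, and the form vanishes on their span. Hence $\rho(Z)\le2<d$.

The words "almost every" are also needed. If neither $ZA$ nor $-ZA$ is PR, then $(ZAr^{(0)},r^{(0)})=0$ for some $r^{(0)}\ne0$, and the first step fails. The two examples of breakdown in [14, Secs. 4 and 5] illustrate the exceptional set. They use $A=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $Z=A$ and $Z=I$, and breakdown occurs only when a component of $r^{(0)}$ is zero.

## 5. NEAR MINIMIZATION OF THE RESIDUAL

Let $0\le\alpha<\pi/2$. We say that a real matrix $T$ has *angle at most $\alpha$* if it is PR and

$$|\operatorname{Im}y^*Ty|\le\tan\alpha\;\operatorname{Re}y^*Ty\qquad\text{for all complex }y.$$

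Every PR matrix has this property for some $\alpha$. The property passes to $T^{-1}$, and to $X^TTX$ when $X$ is real with independent columns.

If $S$ is the symmetric part of such a matrix $T$, then

$$\cos^2\alpha\;x^TS^{-1}x\le x^TT^{-1}x\le x^TS^{-1}x\qquad\text{for real }x. \tag{5.1}$$

Indeed, $T=S^{1/2}(I+W)S^{1/2}$ with $W$ skew-symmetric and $\|W\|_2\le\tan\alpha$, and the symmetric part of $(I+W)^{-1}$ is $(I+W^TW)^{-1}$.

Put

$$a=\frac{2\alpha}{\pi},\qquad B_n=\left(\frac{2e(n+1)}a\right)^a,$$

with $B_n=1$ when $a=0$. Since $(2e/a)^a$ increases on $(0,1]$, we have $B_n\le2e(n+1)^a$.

The next lemma uses a familiar device from the study of triangular truncation, namely conjugation by $\operatorname{diag}(1,z,\ldots,z^n)$; see, e.g., [1].

**LEMMA 5.1.** *Let $n\ge1$, and let $T=[T_{ij}]_{i,j=0}^n$ be lower triangular with angle at most $\alpha$. Then for real $x$,*

$$x^TTx\le B_n\sum_{j=0}^nT_{jj}x_j^2.$$

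*Proof.* If $\alpha=0$, then $T$ is symmetric and hence diagonal. Let $\alpha>0$ and $x\neq0$, and consider

$$F(z)=\sum_{i\ge j}T_{ij}x_ix_jz^{i-j}.$$

For $|z|=1$ we have $F(z)=y^*Ty$ with $y_j=x_jz^{-j}$. By the maximum principle for harmonic functions, $\operatorname{Re}F>0$ and $|\arg F|\le\alpha$ in the whole unit disk. Hence $F^{1/a}$ has nonnegative real part there, and $F(0)>0$. Schwarz's lemma gives

$$|F(z)|\le F(0)\left(\frac{1+R}{1-R}\right)^a,\qquad |z|=R<1.$$

Since $\deg F\le n$, the maximum principle for $F(z)/z^n$ on $|z|\ge R$ gives $F(1)\le R^{-n}\max_{|z|=R}|F(z)|$. Take $R=n/(n+a)$. Then $R^{-n}\le e^a$ and $(1+R)/(1-R)\le2(n+1)/a$. Thus $F(1)\le B_nF(0)$, as asserted. ∎

For a PR matrix $Z$, put

$$\|x\|_Z=(Zx,x)^{1/2},\qquad \mu_n=\min_{u\in u^{(0)}+K_n}\|b-Au\|_Z.$$

Thus $\mu_n$ is the smallest residual norm attainable by any polynomial acceleration in $n$ steps. If (2.1) has no solution at step $j$, we set $\|r^{(j)}\|_Z=\infty$. The proof below shows that a solution, when it exists, is unique.

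**THEOREM 5.2.** *Let $Z$ have angle at most $\alpha$. For every real nonsingular $A$, every $u^{(0)}\ne\bar u$, and $1\le n\le t$,*

$$\frac1{B_n}\sum_{j=0}^n\|r^{(j)}\|_Z^{-2}\le\mu_n^{-2}\le B_n\sec^2\alpha\sum_{j=0}^n\|r^{(j)}\|_Z^{-2}. \tag{5.2}$$

*Consequently,*

$$\min_{0\le j\le n}\|r^{(j)}\|_Z\le\sec\alpha\,\sqrt{(n+1)B_n}\;\mu_n\le\frac73\sec\alpha\,(n+1)^{1/2+\alpha/\pi}\mu_n. \tag{5.3}$$

*Proof.* Since $Z$ is PR, for each $j\le t$ there is a unique monic polynomial $p_j$ of degree $j$ such that $w^{(j)}=p_j(A)r^{(0)}$ satisfies $(Zw^{(j)},y)=0$ for all $y\in K_j$. Put $c_j=p_j(0)$. Any Galerkin residual at step $j$ is a multiple of $w^{(j)}$. Hence (2.1) is solvable precisely when $c_j\ne0$, and then $r^{(j)}=w^{(j)}/c_j$.

The matrix $T=[(Zw^{(j)},w^{(i)})]_{i,j=0}^n$ is lower triangular with angle at most $\alpha$, and

$$\sum_{j=0}^n c_j^2/T_{jj}=\sum_{j=0}^n\|r^{(j)}\|_Z^{-2}.$$

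The residuals of the vectors in $u^{(0)}+K_n$ are the sums $\sum_jx_jw^{(j)}$ with $c^Tx=1$. If $S$ is the symmetric part of $T$, it follows that

$$\mu_n^{-2}=\max_{x\neq0}\frac{(c^Tx)^2}{x^TTx}=c^TS^{-1}c. \tag{5.4}$$

Taking $x_j=c_j/T_{jj}$ and using Lemma 5.1 gives the first inequality in (5.2). For the second, use (5.1) and apply Lemma 5.1 to $T^{-1}$:

$$c^TS^{-1}c\le\sec^2\alpha\;c^TT^{-1}c\le B_n\sec^2\alpha\sum_jc_j^2/T_{jj}.$$

To obtain (5.3), bound the sum by $n+1$ times its largest term, and note that $\sqrt{2e}<7/3$. ∎

For $\alpha=0$, (5.2) is the classical identity [2, 4], and the first bound in (5.3) is that of [3, 8]. By Theorem 4.1 and Corollary 4.2, unless $ZA$ is skew-symmetric, all three procedures compute the iterates in Theorem 5.2 for almost every $u^{(0)}$.

Among nonsingular auxiliary matrices, definiteness is necessary for any bound of this kind, in any fixed norm. Suppose that $(Zv,v)=0$ for some $v\neq0$. Choose a matrix $E$ with $(ZEv,v)\neq0$, and take $A=I+\varepsilon E$ and $r^{(0)}=v$, with $\varepsilon\ne0$ small. Then $r^{(1)}=r^{(0)}$, whereas the residual $v-Av$ is attainable in one step and tends to zero with $\varepsilon$.

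## 6. SHARPNESS OF THE RESIDUAL BOUND

The factor in (5.3) cannot be improved by more than an absolute constant, even under the hypothesis that $ZA$ is SPD.

**THEOREM 6.1.** *For every $n\ge1$ and $0\le\alpha<\pi/2$, there are real matrices $A$ and $Z$ of order $n+1$ and an initial residual with $t=n$ such that $Z$ has angle at most $\alpha$, $ZA$ is SPD, and*

$$\min_{0\le j\le n}\|r^{(j)}\|_Z\ge\frac18\sec\alpha\,(n+1)^{1/2+\alpha/\pi}\mu_n.$$

*Proof.* Let $e_0,\ldots,e_n$ be the coordinate vectors, and let $J_m$ be the lower shift matrix of order $m$. Given a lower triangular PR matrix $Z$, put

$$E=I-J_{n+1},\qquad A=E(ZE)^T,\qquad r^{(0)}=e_0.$$

Then $ZA=(ZE)(ZE)^T$ is SPD. Since $(ZE)^T$ is nonsingular and upper triangular, $A$ is an unreduced upper Hessenberg matrix. Thus $t=n$, and for $j\le n$,

$$K_j=\operatorname{Sp}\{e_i:i<j\},\qquad AK_j=\operatorname{Sp}\{e_i-e_{i+1}:i<j\}.$$

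It follows that $r^{(j)}=e_j$, and hence

$$\|r^{(j)}\|_Z^2=Z_{jj},\qquad \mu_n^{-2}=\max_{x\ne0}\frac{(\sum_jx_j)^2}{x^TZx}. \tag{6.1}$$

It suffices to find a lower triangular $Z$ of angle at most $\alpha$, with all $Z_{jj}\ge1$, for which

$$\mu_n^{-2}\ge\tfrac1{64}\sec^2\alpha\,(n+1)^{1+a}. \tag{6.2}$$

We use the Toeplitz matrices $P_m=(I-J_m)^a$. Their symbol $(1-e^{i\theta})^a$ is the standard power example in Helson–Szegő theory [7]. It lies in the sector $|\arg z|\le\alpha$ and has positive real part almost everywhere. Therefore $P_m$ has angle at most $\alpha$.

*Case 1: $\alpha\le\pi/4$.* Take $Z=P_{n+1}$, which has unit diagonal. By (6.1) and (5.1), $\mu_n^{-2}$ is at least the sum of the entries of $Z^{-1}$. This sum is the coefficient of $z^n$ in $(1-z)^{-2-a}$. By the logarithmic convexity of the gamma function,

$$\mu_n^{-2}\ge\frac{\Gamma(n+2+a)}{\Gamma(n+1)\Gamma(2+a)}\ge\frac12(n+1)^{1+a}.$$

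Since $\sec^2\alpha\le2$, (6.2) follows.

*Case 2: $\alpha>\pi/4$.* Put

$$\eta=(\pi/n)^a,\qquad \nu=\eta n/2,\qquad c=\big(\sin(\pi j/n)\big)_{j=1}^{n-1},\qquad M=P_{n-1}+\eta I.$$

For $n=1$, terms involving vectors of length $n-1$ are absent. In the Euclidean norm, $\|c\|^2\le n/2$. With $c_0=c_n=0$ we also have

$$\sum_{j=0}^{n-1}(c_{j+1}-c_j)^2=4\sin^2\!\Big(\frac{\pi}{2n}\Big)\|c\|^2\le\Big(\frac\pi n\Big)^2\|c\|^2.$$

Parseval's identity and Hölder's inequality give

$$\|P_{n-1}^Tc\|^2\le\frac1{2\pi}\int_0^{2\pi}|1-e^{i\theta}|^{2a}\Big|\sum_jc_je^{ij\theta}\Big|^2d\theta\le\eta^2\|c\|^2.$$

Consequently,

$$\|M^Tc\|\le2\eta\|c\|. \tag{6.3}$$

Write $x=(x_0,\tilde x,x_n)$, and similarly for $y$. Define $Z$ by

$$
\begin{aligned}
y^TZx={}&(\tilde y-y_nc)^TM(\tilde x-x_0c)\\
&+4\nu(x_0y_0-2x_0y_n+x_ny_n)+8\nu\cot^2\alpha\;x_0y_0.
\end{aligned}
$$

A product $x_jy_i$ occurs only for $j\le i$, so $Z$ is lower triangular. Its diagonal entries are at least $1$, because $\nu\geq1/2$.

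For complex $x$, put $\xi=\tilde x-x_0c$ and $\gamma=x_0-x_n$. Then

$$
\begin{aligned}
x^*Zx={}&\xi^*P_{n-1}\xi+\big\{\eta\|\xi\|^2+2\nu|\gamma|^2+\bar\gamma\,c^TM\xi\big\}\\
&+\nu\big\{2|\gamma|^2+8\cot^2\alpha\,|x_0|^2-8i\operatorname{Im}(x_0\bar x_n)\big\}.
\end{aligned} \tag{6.4}
$$

The first term lies in the closed sector of half-angle $\alpha$. By (6.3) and $\nu\ge\eta\|c\|^2$,

$$|\bar\gamma\,c^TM\xi|\le2\eta\|c\|\,\|\xi\|\,|\gamma|\le\frac{\eta\|\xi\|^2+2\nu|\gamma|^2}{\sqrt2},$$

so the second term lies in the closed sector of half-angle $\pi/4$. The third lies in the closed sector of half-angle $\alpha$, since

$$8|\operatorname{Im}(x_0\bar x_n)|\le8|x_0||\gamma|\le\tan\alpha\,\big(2|\gamma|^2+8\cot^2\alpha\,|x_0|^2\big).$$

The real part of (6.4) vanishes only if $\gamma=x_0=0$ and $\xi=0$, that is, only if $x=0$. Hence $Z$ has angle at most $\alpha$.

Finally, take $x=(1,c,1)$. Then $\xi=0$ and $\gamma=0$, so

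$$x^TZx=8\nu\cot^2\alpha\le8\pi(n+1)^{1-a}\cos^2\alpha.$$

Since $\cot\theta\ge\theta^{-1}-1$ on $(0,\pi/2]$,

$$\sum_jx_j=2+\cot\frac{\pi}{2n}\ge\frac{2(n+1)}\pi.$$

By (6.1), $\mu_n^{-2}\ge\sec^2\alpha\,(n+1)^{1+a}/(2\pi^3)$. As $2\pi^3<64$, this proves (6.2). ∎

## 7. APPLICATION TO BASIC ITERATIVE METHODS

To accelerate (1.2), replace $A$ by $Q^{-1}A$ and the residuals by the pseudoresiduals $Q^{-1}r^{(n)}$. The hypothesis of [14] becomes that $ZQ^{-1}A$ is PR, and Secs. 7–9 of that paper are devoted to finding suitable matrices $Z$. For success at almost every initial vector, Theorem 4.1 permits any PR matrix $Z$ for which $ZQ^{-1}A$ is not skew-symmetric.

*The Jacobi Method*

Suppose that the diagonal $D$ of $A$ is nonsingular, and take $Q=D$ and $Z=I$. The matrix $D^{-1}A$ has unit diagonal, so it is not skew-symmetric. All three procedures therefore succeed for almost every initial vector, with no definiteness assumption on $A$.

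*Positive Real Splittings*

If $Q$ is PR, we may take $Z=Q$. The Galerkin condition then says that the true residual is orthogonal to the preconditioned Krylov space. Since $ZQ^{-1}A=A$, all three procedures succeed for almost every initial vector if and only if $A$ is not skew-symmetric. Theorem 5.2 applies to the pseudoresiduals in the norm $\|\cdot\|_Q$, with a factor that depends only on $n$ and the angle of $Q$.

When $A$ is PR and $Q=\frac12(A+A^T)$, this is the bound of [8] for Widlund's method. It also covers nonsymmetric splittings. An example is the SOR splitting $Q=\omega^{-1}D-C_L$, where $-C_L$ is the strictly lower triangular part of $A$. If $A$ has positive diagonal entries, then $A$ is not skew-symmetric and this $Q$ is PR for all sufficiently small $\omega>0$, whether or not $A$ itself is PR.
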